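# How Flat Can a ConvNet Be Made? The Best Division of a Filter into Layers

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Hessian estimates for convolutional networks multiply the norms of the layers, but many choices of layers compute the same function. We ask how small the layer norms and the Hessian become under the best choice. For a linear single-channel 1D network with $L$ layers and odd kernel size $k$, this is a problem of dividing the zeros of a polynomial, and the classical estimates are exponential in $k$. We prove that every filter of norm one has a realization whose layer norms have geometric mean at most $90k^2$ and whose Hessian norm is $O(k^7L\log^2(kL))$. We also prove that a power of $k$ cannot be avoided. For some filters and even $L$, every realization has mean layer norm at least $k^{1/4-o(1)}$ and Hessian norm at least $k^{1/2-o(1)}$. With 2D kernels, or with one pooling layer, even the best realization can be exponentially sharp.**

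## I. Introduction

The analysis of landscape convergence in [1], [2] rests on a bound for the outer-product Hessian. For a product of $L$ layers with spectral norms at most $w_{\mathbf T}$, Lemma 2 of [1] gives
$$\|\mathbf H_O\|\le \sqrt2\,q^2\|\mathbf x\|^2L\,w_{\mathbf T}^{2(L-1)},\tag{1}$$
where $q$ accounts for weight sharing. Both sides depend on the weights, and not only on the function that they compute. This suggests a question. *If the architecture and the function are fixed, how small can the layer norms and the Hessian be made?*

A fully connected linear network can share each singular value equally among its layers, so a map of norm one needs only layers of norm one [3]. A single-channel convolutional network has much less freedom. Its layers are the factors of a polynomial [4], and each zero must go to one layer.

The choice matters. The two-layer filter $(1-z^2)^{2s}$ can be written as $(1-z^2)^s(1-z^2)^s$, where the product of the layer norms equals the norm of the filter. It can also be written as $(1+z)^{2s}(1-z)^{2s}$, where this product is $4^s$ times larger. It is not clear that an arbitrary filter has any good division.

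We obtain the following results:

- Every 1D filter can be divided among the layers at a cost polynomial in the kernel size, with a Hessian norm nearly linear in the depth (Theorem 1).
- Some filters force a polynomial cost under every division. The worst-case product of the layer norms is therefore $k^{\Theta(L)}$ for large $k$, uniformly in $L$ (Theorem 2).
- In two dimensions, and in the presence of pooling, the unavoidable cost is exponential in $k$ (Theorems 3 and 4).

## II. Related Work

**Flat minima of linear networks.** For white inputs, paper [3] shows that the least Hessian norm of a fully connected network is $L\sigma^{2-2/L}$ in our normalization, where $\sigma$ is the norm of the target. Works [8]–[10] develop this theory further. These results concern unconstrained weight matrices.

**Linear convolutional networks.** The polynomial description that we use comes from [4], and [11] treats strides. Paper [12] studies the rank of the Hessian. Paper [13] studies the least weight norm for one convolution followed by a linear layer. Paper [14] uses the zeros of the filter to prove convergence of gradient flow.

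**Norms of polynomial factors.** The Gel'fond–Mahler inequality [5] bounds the product of the norms of the factors by $2^n$ times the norm of a polynomial of degree $n$. Sharper exponential constants are given in [6], [7]. These bounds hold for every factorization, and we know of no earlier bounds of polynomial order for the best one.

The closest idea is due to Yulmukhametov [15], who divides the zeros of an entire function between two factors of comparable growth. That work concerns the growth of a fixed function, whereas we need real factors of prescribed degree and estimates uniform in the filter and the depth. Our exchange argument is modeled on the classical one for Fekete points [16].

## III. Preliminaries

### A. General notation

Let $L\ge2$, $k=2s+1\ge3$ and $n=L(k-1)$. The network is
$$f_{\boldsymbol\theta}(\mathbf x)=\mathbf T^{(L)}\cdots\mathbf T^{(1)}\mathbf x,\qquad \mathbf x\in\mathbb R^d,\quad d>n.$$
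Each $\mathbf T^{(l)}$ is a convolution with one channel, kernel size $k$, stride one and no padding. We identify its kernel with a real polynomial $w_l$ of degree at most $k-1$. The whole network is the convolution with the filter $P_{\boldsymbol\theta}=w_1\cdots w_L$. Since $k-1$ is even, every real polynomial of degree at most $n$ is such a product.

We write $\|g\|_\infty$ for the maximum of $|g|$ on the unit circle $\mathbb T$, and $\|g\|_2$ for the Euclidean norm of the coefficients. It is standard that $\|\mathbf T^{(l)}\|\le\|w_l\|_\infty$, with equality in the limit $d\to\infty$. The *mean layer norm* is
$$\gamma(\boldsymbol\theta):=\Big(\prod_{l=1}^L\|w_l\|_\infty\Big)^{1/L}.$$
A *rescaling* multiplies the layers by constants with product one. It preserves $P_{\boldsymbol\theta}$ and $\gamma$, and it can make all layer norms equal to $\gamma$. The constants $c,C>0$, and those in $O(\cdot)$, are absolute.

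### B. Assumptions

**Assumption 1.** *The inputs satisfy $\mathbb E\,\mathbf x\mathbf x^\intercal=\mathbf I$, and the loss is $\mathcal L(\boldsymbol\theta)=\frac1{2(d-n)}\mathbb E\|f_{\boldsymbol\theta}(\mathbf x)-\mathbf y\|^2$.*

Then $\mathcal L=\frac12\|P_{\boldsymbol\theta}-P\|_2^2+\text{const}$ for a real target filter $P$ of degree at most $n$. The set of global minima is $\Omega(P)=\{\boldsymbol\theta:P_{\boldsymbol\theta}=P\}$. The statements about $\gamma$, and Corollary 1, do not use this assumption.

### C. Outer-product Hessian

Put $\pi_l:=\prod_{j\ne l}w_j$. The Jacobian of $\boldsymbol\theta\mapsto P_{\boldsymbol\theta}$ is
$$J(v_1,\dots,v_L)=\sum_l v_l\pi_l,\qquad \deg v_l\le k-1 .$$
On $\Omega(P)$ the Hessian equals its outer-product part, so $\mathbf H=J^\intercal J$.

Multiplying all weights by $t$ multiplies $P$ by $t^L$ and $\mathbf H$ by $t^{2L-2}$. We therefore normalize $\|P\|_\infty=1$. The fully connected benchmarks are then $\gamma=1$ and $\|\mathbf H\|=L$, while the Gel'fond–Mahler inequality gives $\gamma\le2^{k-1}$.

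## IV. Dividing the Zeros

We divide the zeros so as to minimize the product of the pairwise resultants. The next lemma shows that any two factors then have comparable shapes. The three lemmas of this section are proved in Appendices A–C.

**Lemma 1.** *Divide $Ls$ distinct complex numbers into sets $S_1,\dots,S_L$ of size $s$ so that*
$$\prod_{l<j}\ \prod_{a\in S_l,\,b\in S_j}|a-b|$$
*is minimal. Let $g_l(x)=\prod_{a\in S_l}(x-a)$. Then for $l\ne j$ and all $x,y$ outside these sets,*
$$\left|\frac{g_l(x)g_j(y)}{g_j(x)g_l(y)}\right|\le\sum_{b\in S_j}\Big(1+\frac{|x-y|}{|x-b|}\Big)\cdot\sum_{a\in S_l}\Big(1+\frac{|x-y|}{|y-a|}\Big).$$

The right side is large near a zero, but the filter is small there.

**Lemma 2.** *Let $F$ have degree $n$, all its zeros $a$ in the open unit disc, and $\|F\|_\infty\le1$. For $z\in\mathbb T$ and $t>0$,*
$$|F(z)|\prod_a\Big(1+\frac{t^2}{|z-a|^2}\Big)^{1/2}\le(1+t)^n.\tag{2}$$
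*If $t\ge1/n$ and at least $i\ge1$ zeros lie within distance $t$ of $z$, then*
$$|F(z)|^{1/4}\le 9nt/i.\tag{3}$$

The lower bounds come from layers that respond unequally at two peak frequencies.

**Lemma 3.** *Let $\boldsymbol\theta\in\Omega(P)$, and let $z,z'\in\mathbb T$ satisfy $|P(z)|=|P(z')|=1$. Put*
$$\Delta(z,z'):=\frac1L\sum_l\big|\log|w_l(z)|-\log|w_l(z')|\big|.$$
*Then $\gamma(\boldsymbol\theta)\ge e^{\Delta(z,z')/2}$ and $\|\mathbf H(\boldsymbol\theta)\|\ge\frac12e^{\Delta(z,z')}$.*

## V. Convolutions

### A. 1D convolution

Our main upper bound makes no assumption on the zeros of the filter. Its proof is in Appendix D.

**Theorem 1.** *For every real $P$ of degree at most $n$ with $\|P\|_\infty=1$, there is $\boldsymbol\theta\in\Omega(P)$ such that*
$$\gamma(\boldsymbol\theta)\le90k^2,\qquad\|\mathbf H(\boldsymbol\theta)\|\le Ck^7L\log^2(kL).$$

The dependence on depth is optimal up to the logarithms. For $P=1$ all kernels are constants, and the direction $v_l=\pi_l$ gives $\|\mathbf H\|\ge\sum_l\pi_l^2\ge L$.

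Theorem 1 also bounds the single-object Hessian that appears in (1), for arbitrary data.

**Corollary 1.** *For every $\boldsymbol\theta$ there is $\boldsymbol\theta'$ with $f_{\boldsymbol\theta'}=f_{\boldsymbol\theta}$ such that, for every input $\mathbf x$ and every loss with Hessian $\mathbf A$ in the outputs,*
$$\|\mathbf H_O(\boldsymbol\theta')\|\le C\|\mathbf A\|\,\|\mathbf x\|^2\,k^8L^2\log^2(kL)\,\|P_{\boldsymbol\theta}\|_\infty^{2-2/L}.$$

Indeed, the derivative of the output in a direction $v$ has norm at most $\|Jv\|_\infty\|\mathbf x\|\le\sqrt{n+1}\,\|Jv\|_2\|\mathbf x\|$. If $P_{\boldsymbol\theta}=0$, take $\boldsymbol\theta'=0$.

One might hope that a better division removes the dependence on $k$. The next theorem, proved in Appendix E, rules this out. Put
$$\tau:=\lfloor L/2\rfloor/L,\qquad\mu:=\tau(1-\tau).$$
Thus $\mu=1/4$ for even $L$, and $\mu\ge2/9$ always.

**Theorem 2.** *For all $L\ge2$ and odd $k\ge3$ there is a real $P$ of degree $n$ with $\|P\|_\infty=1$ such that every $\boldsymbol\theta\in\Omega(P)$ satisfies*
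$$\gamma(\boldsymbol\theta)\ge c\Big(\frac k{\log^2k}\Big)^{\mu},\qquad\|\mathbf H(\boldsymbol\theta)\|\ge c\Big(\frac k{\log^2k}\Big)^{2\mu}.$$

The filter has equal peaks at $z=1$ and $z=-1$, with a cluster of zeros beside each. One multiplicity is divisible by $L$ and the other is not. A third peak forces the layers to share the clusters almost equally, so the rounding error cannot be compensated.

For this filter, large $k$ and $d\to\infty$, the factor $w_{\mathbf T}^{2(L-1)}$ in (1) is at least $k^{cL}$ at every global minimum. Yet one of these minima has a Hessian of polynomial size by Theorem 1. No choice of weights removes the exponential factor from (1).

### B. 2D convolution

Now let the kernels have size $k\times k$. They are polynomials in two variables, and $\|\cdot\|_\infty$ is taken on $\mathbb T^2$. Here and in the next subsection we keep the loss $\frac12\|P_{\boldsymbol\theta}-P\|_2^2$. A generic 2D kernel is irreducible, so the freedom used in Theorem 1 disappears. The proof is in Appendix F.

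**Theorem 3.** *The 2D network computes a filter $P$ with $\|P\|_\infty=1$ for which every $\boldsymbol\theta\in\Omega(P)$ satisfies*
$$\gamma(\boldsymbol\theta)\ge\tfrac12\,3^{\tau s},\qquad\|\mathbf H(\boldsymbol\theta)\|\ge\frac{3^{2\tau s}}{3L}.$$

### C. Poolings

Place average pooling with window and stride two between two 1D layers. The resulting filter, applied with stride two, is $P_{\boldsymbol\theta}(z)=\frac{1+z}2w_1(z)w_2(z^2)$. The proof of the next statement is in Appendix G.

**Theorem 4.** *This network computes a filter $P$ with $\|P\|_\infty=1$ for which every $\boldsymbol\theta\in\Omega(P)$ satisfies*
$$\gamma(\boldsymbol\theta)^2\ge\Big(\frac{3\sqrt3}4\Big)^{k-1},\qquad\|\mathbf H(\boldsymbol\theta)\|\ge\frac1{2k}\Big(\frac{3\sqrt3}4\Big)^{k-1}.$$

## VI. Discussion

In 1D without pooling, the cost in layer norms comes from having one channel. By the lossless lattice factorization [17], every real $P$ of degree at most $n$ with $\|P\|_\infty\le1$ has the form
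$$P(z)=\mathbf e_1^\intercal\mathbf U_n\mathbf D(z)\cdots\mathbf U_1\mathbf D(z)\mathbf u.$$
Here the $\mathbf U_i$ are orthogonal $2\times2$ matrices, $\mathbf D=\operatorname{diag}(1,z)$, and $\mathbf u$ is a unit vector. Grouping $k-1$ delays into each layer gives layers of norm at most one with two hidden channels. So the second channel adds no new functions, but by Theorem 2 it can reduce the product of the layer norms by a factor $k^{cL}$.

Our bounds establish polynomial growth but do not determine its exponent. For even $L$, the exponent of the mean layer norm lies between $1/4$ and $2$. The results concern linear networks, and they do not say which minimum gradient descent selects.

## VII. Conclusion

We studied the flattest way to realize a given convolution with a given architecture. With one channel in one dimension, a cost polynomial in the kernel size is always sufficient and sometimes necessary. With 2D kernels or pooling the factorization can be rigid, and all global minima can be exponentially sharp.

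## Appendix A: Proof of Lemma 1

*Proof.* Let $R=g_l/g_j$. Partial fractions give
$$R(x)=1+\sum_{b\in S_j}\frac{\rho_b}{x-b},\qquad\frac1{R(y)}=1+\sum_{a\in S_l}\frac{\sigma_a}{y-a},$$
where $\rho_b=g_l(b)/g_j'(b)$ and $\sigma_a=g_j(a)/g_l'(a)$.

Exchange $a\in S_l$ with $b\in S_j$. The total contribution of the pairs that involve any other set is unchanged. The minimized product is therefore multiplied by
$$\frac{|a-b|^2\,|g_l'(a)g_j'(b)|}{|g_j(a)g_l(b)|}=\frac{|a-b|^2}{|\sigma_a\rho_b|}.$$
By minimality, $|\sigma_a\rho_b|\le|a-b|^2$.

Since $1/R$ vanishes at each $b\in S_j$, we have
$$R(x)-R(y)=\sum_b\frac{\rho_b\,(y-x)}{(x-b)(y-b)},\qquad\frac1{R(y)}=\sum_a\frac{\sigma_a\,(b-y)}{(y-a)(b-a)}.$$
Multiply the term with index $b$ in the first identity by the second identity for the same $b$. This gives
$$\frac{R(x)}{R(y)}=1+\sum_{a,b}\frac{\sigma_a\rho_b\,(x-y)}{(b-a)(x-b)(y-a)}.$$
The term with indices $a,b$ has modulus at most $\frac{|a-b||x-y|}{|x-b||y-a|}$. Since $|a-b|\le|a-y|+|y-x|+|x-b|$, this is at most
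$$\Big(1+\frac{|x-y|}{|x-b|}\Big)\Big(1+\frac{|x-y|}{|y-a|}\Big)-1 .$$
Summing over $a$ and $b$ proves the lemma. □

## Appendix B: Proof of Lemma 2

*Proof.* The maximum principle gives $|F(u)|\le|u|^n$ for $|u|\ge1$. Also
$$|(1+t)z-a|^2=|z-a|^2+t^2+2t\operatorname{Re}(1-a\bar z)\ge|z-a|^2+t^2 .$$
Taking $u=(1+t)z$ proves (2).

If $i$ zeros lie within distance $t$ of $z$, then (2) gives $|F(z)|\le2^{-i/2}e^{nt}$. When $nt\ge i/6$, inequality (3) follows from $|F(z)|\le1$. Otherwise
$$|F(z)|^{1/4}\le e^{-i/24}\le9/i\le9nt/i .$$
□

## Appendix C: Proof of Lemma 3

*Proof.* For $u,u'>0$ we have $\max(u,u')=\sqrt{uu'}\,e^{|\log(u/u')|/2}$. Apply this to $|w_l(z)|$ and $|w_l(z')|$ and multiply over $l$. This gives $\gamma\ge e^{\Delta/2}$.

A real matrix has the same norm on complex vectors, so we may test $J$ on
$$v_l(u)=\overline{\pi_l(z)}\sum_{j=0}^{k-1}(\bar zu)^j.$$
Let $S=\sum_l|\pi_l(z)|^2$. Then $\|v\|^2=kS$ and $(Jv)(z)=kS$. Since $|(Jv)(z)|^2\le(n+1)\|Jv\|_2^2$ and $n+1\le kL$, we get $\|\mathbf H\|\ge S/L$.

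Average this bound over $z$ and $z'$ and apply the AM–GM inequality:
$$\|\mathbf H\|\ge\tfrac12G,\qquad G:=\prod_l\max\big(|\pi_l(z)|,|\pi_l(z')|\big)^{2/L}.\tag{4}$$
At both points $|\pi_l|=1/|w_l|$, so $G=e^\Delta$. □

## Appendix D: Proof of Theorem 1

*Proof.* All pointwise estimates below are on $\mathbb T$.

**Step 1: moving the zeros inside the disc.** Write $P$ as a product of $n$ complex factors of degree at most one. Each has modulus proportional to $|z-\alpha|$ for some $|\alpha|\le1$. For a zero $\zeta$ take $\alpha=\zeta$ or $\alpha=1/\bar\zeta$, and for a constant factor take $\alpha=0$. Thus $|P|=|F_0|$, where $F_0=\kappa\prod(z-\alpha)$ and $\kappa>0$.

Let $\lambda=1-1/n$ and
$$F(z)=\kappa\prod(z-\lambda\alpha)=\lambda^nF_0(z/\lambda).$$
The maximum principle gives $\|F\|_\infty\le1$. Moreover,
$$|z-\lambda\alpha|^2-\lambda|z-\alpha|^2=(1-\lambda)(1-\lambda|\alpha|^2)\ge0.\tag{5}$$

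Pair the zeros of $F$ that come from conjugate nonreal zeros of $P$. The remaining zeros are real and even in number. Sort them and pair them consecutively. This gives $Ls$ quadratics $q_i=(z-a_i)(z-a_i')$, each corresponding to a real factor of $P$ of degree at most two.

Suppose that the indices are divided into sets $I_1,\dots,I_L$ of size $s$. Write $F=f_1\cdots f_L$, with $f_l$ any positive multiple of $\prod_{i\in I_l}q_i$. By (5), the corresponding real factors of $P$ can be scaled to give $\boldsymbol\theta\in\Omega(P)$ with $|w_l|\le\lambda^{-s}|f_l|$. Since $\lambda^{-n/2}\le2$,
$$\gamma^L\le2\prod_l\|f_l\|_\infty,\qquad|\pi_l|\le2|F/f_l|.\tag{6}$$

**Step 2: choosing the division.** Put $c_i=a_i$ for a nonreal pair and $c_i=(a_i+a_i')/2$ for a real pair. Let $\tilde q_i=(z-c_i)(z-\bar c_i)$. For a nonreal pair, $\tilde q_i=q_i$, and we set $\omega_i=0$.

For a real pair $a_i\le a_i'$, we have $q_i=(z-c_i)^2-\delta^2$ with $0\le\delta\le1-|c_i|$. Hence $|q_i|\le2|\tilde q_i|$. For real $|t|<1$,
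$$-\frac1{1-t}\le\partial_t\log|z-t|\le\frac1{1+t}.$$
So the oscillation of $\log|q_i/\tilde q_i|$ on $\mathbb T$ is at most
$$\omega_i:=\int_{a_i}^{a_i'}\frac{2\,dt}{1-t^2}.$$
These intervals lie in $[-\lambda,\lambda]$ and have disjoint interiors. Therefore $\sum_i\omega_i\le2\log(2n)$.

Suppose first that the $c_i$ are distinct and nonzero. The points $\xi_i=(c_i+1/c_i)/2$ are then distinct and lie outside $[-1,1]$. With $x=\operatorname{Re}z$,
$$|\tilde q_i(z)|=|1+c_i^2-2c_ix|=2|c_i||x-\xi_i|,\qquad1+\frac2{|x-\xi_i|}\le\frac8{|\tilde q_i(z)|}.$$
Divide the $\xi_i$ as in Lemma 1 and put $\tilde f_l=\prod_{i\in I_l}\tilde q_i$. For $l\ne j$ and $z,z'\in\mathbb T$, the lemma gives
$$\left|\frac{\tilde f_l(z)\tilde f_j(z')}{\tilde f_j(z)\tilde f_l(z')}\right|\le\sum_{i\in I_j}\frac8{|\tilde q_i(z)|}\cdot\sum_{i\in I_l}\frac8{|\tilde q_i(z')|}.$$
Both sides are continuous in the $c_i$ in the open disc, and there are finitely many divisions. By approximation, a division with this property exists for arbitrary $c_i$. Fix one, and define
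$$K_l=\exp\sum_{i\in I_l}\omega_i,\qquad\Psi_l=16K_l\sum_{i\in I_l}\frac1{|q_i|}.$$
Then $K_l\ge1$, $\Psi_l\ge1$ and $\prod_lK_l\le4n^2$. Returning from $\tilde q_i$ to $q_i$ gives
$$|f_l(z)f_j(z')|\le\Psi_j(z)\Psi_l(z')\,|f_j(z)f_l(z')|.\tag{7}$$

**Step 3: pointwise bounds.** Let $m_{lj}=\max_{\mathbb T}|f_l|/(\Psi_j|f_j|)$. By (7), $m_{lj}m_{jl}\le1$. Hence $b_{lj}:=(m_{lj}/m_{jl})^{1/2}$ satisfies
$$|f_l|\le b_{lj}\Psi_j|f_j|,\qquad|f_j|\le b_{lj}^{-1}\Psi_l|f_l|.$$
A positive rescaling $f_l\mapsto t_lf_l$ multiplies $\prod_{j\ne l}b_{lj}$ by $t_l^L$. These $L$ products have product one, so we can make each of them equal to one. Multiplying each of the two inequalities over $j\ne l$ and rearranging, we obtain
$$|f_l|^L\le|F|\prod_{j\ne l}\Psi_j,\qquad|F/f_l|\le(\Psi_l|F|)^{1-1/L}\le\Psi_l|F|^{1/2}.\tag{8}$$

**Step 4: layer norms.** Let $Z_j$ be the multiset of zeros of $f_j$, and let $t=1/(k-1)$. Since $1+uv\le\sqrt{(1+u^2)(1+v^2)}$,
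$$\sum_{i\in I_j}\frac{t^2}{|q_i|}\le\prod_{i\in I_j}\Big(1+\frac{t^2}{|q_i|}\Big)\le\prod_{a\in Z_j}\Big(1+\frac{t^2}{|z-a|^2}\Big)^{1/2}.$$
Combining this with (8), (2) and $nt=L$ gives
$$\|f_l\|_\infty^L\le4n^2(16t^{-2})^{L-1}e^L=\tfrac14L^2(16e\,t^{-2})^L.$$
By (6), $\gamma\le(L^2/2)^{1/L}\,16ek^2\le32ek^2\le90k^2$.

**Step 5: the Hessian.** Let $\epsilon_i\in\{-1,1\}$ be an endpoint nearest to $a_i$, and put $\delta_i=|a_i-\epsilon_i|$. Among the pairs with the same endpoint, assign ranks $r_i=1,2,\dots$ in order of increasing $\delta_i$.

Fix $z\in\mathbb T$ and let $D_i=\max(|z-a_i|,|z-a_i'|)\ge1/n$. Both $1-|a_i|$ and $|\operatorname{Im}a_i|$ are at most $D_i$, so
$$\delta_i\le1-|a_i|+2|\operatorname{Im}a_i|\le3D_i.$$
Thus at least $r_i$ zeros of $F$ lie within distance $D_i+2\delta_i\le7D_i$ of $z$. By (3),
$$\frac{|F|^{1/4}}{|q_i|}\le\frac{63n}{r_i}\Big(\frac1{|z-a_i|}+\frac1{|z-a_i'|}\Big).$$
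Let $R_l=\min_{i\in I_l}r_i$. Then (6) and (8) give
$$|\pi_l|\le C\,\frac{K_ln}{R_l}\,|F|^{1/4}\sum_{a\in Z_l}\frac1{|z-a|}.$$

Each integer occurs at most twice among $R_1,\dots,R_L$, so $\prod_lR_l\ge L!/2^L\ge(L/2e)^L$. The geometric mean of the numbers $K_ln/R_l$ is therefore at most $(4n^2)^{1/L}\,2ek\le Ck^2$. After one more rescaling, which preserves $\gamma$, we have for every $l$
$$|\pi_l|\le Ck^2|F|^{1/4}\sum_{a\in Z_l}\frac1{|z-a|}.\tag{9}$$

Order all zeros of $F$ by their distance from $z$ and apply (3) to each. Summing (9) over $l$ gives
$$\sum_l|\pi_l|\le Ck^2\sum_{i=1}^n\frac{9n}i\le Ck^2n\log n .$$
Every zero satisfies $|a|\le1-1/n$, so $\int|z-a|^{-1}\le C\log n$ for the uniform probability measure on $\mathbb T$. Thus (9) also gives $\int|\pi_l|\le Ck^3\log n$.

Finally, $|v_l|^2\le k\|v_l\|_2^2$. Parseval's identity and the Cauchy–Schwarz inequality yield
$$\|Jv\|_2^2\le\int\Big(\sum_l|\pi_l|\Big)\Big(\sum_l|v_l|^2|\pi_l|\Big)\le Ck^6n\log^2n\,\sum_l\|v_l\|_2^2 .$$
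Since $n\le kL$, the theorem follows. □

## Appendix E: Proof of Theorem 2

*Proof.* Lemma 3 with $z=z'$ gives $\gamma\ge1$ and $\|\mathbf H\|\ge1/2$ for every normalized filter. We may therefore assume that $s$ exceeds a large absolute constant.

**Step 1: the filter.** Let $h=\lceil\log^2s\rceil$ and $m=s-2h-\tau$. For $a\in[h/(10s),\,2h/s]$ define $A$, $B$ and $b$ by
$$A=\log\frac{2-a}a,\qquad B=\frac{h}{h+\tau}A=\log\frac{2-b}b .$$
Then $0<A-B\le A/h$ and $a<b\le2a$. Both $A$ and $B$ equal $\log(k/\log^2k)+O(1)$. Put
$$p(x)=x^{Lm}(x-1+a)^{Lh}(x+1-b)^{L(h+\tau)}.$$
The exponents are integers with sum $Ls$, and the choice of $B$ gives $|p(1)|=|p(-1)|$. On $[1-a,1]$ and $[-1,-1+b]$, the modulus of $p$ is largest at $1$ and $-1$ respectively.

Let $g(x)=L^{-1}\log|p(x)/p(1)|$. For $x=1-ay\in(0,1-a)$,
$$g=m\log(1-ay)+h\log(y-1)+(h+\tau)\log\Big(1-\frac{ay}{2-b}\Big).$$
For $x=-1+by\in(-1+b,0)$, the same formula holds with $a,b$ exchanged and $h,h+\tau$ exchanged. Since $m/(h+\tau)\ge s/(2h)$, in both cases
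$$g\le h'\Big(\log(y-1)-\frac{sa}{2h}\,y\Big)\quad\text{for some }h'\in\{h,h+\tau\}.\tag{10}$$

For $a=2h/s$, the right side is at most $-2h'$. For $a=h/(10s)$,
$$g(1-5a)\ge s\log(1-5a)+h\log4\ge h(\log4-1)>0.$$
By continuity, we can fix $a$ so that the maximum of $|p|$ on $[-1+b,1-a]$ equals $|p(1)|$. Let it be attained at $x_0$, with parameter $y_0>1$. By (10), $\log(y_0-1)\ge y_0/20$. Hence
$$\log(y_0-1)\ge1/20,\qquad y_0\le100.\tag{11}$$

Define $P(z)=z^{Ls}p\big((z+z^{-1})/2\big)/p(1)$. It has degree $n$ and norm one. Its modulus equals one at the points of $\mathbb T$ with real part $1$, $-1$ or $x_0$.

**Step 2: its factorizations.** Up to a constant, $P$ is a product of powers of three irreducible real quadratics. Every layer of any $\boldsymbol\theta\in\Omega(P)$ must contain exactly $s$ of these quadratics. So, with $x=\operatorname{Re}z$, there are integers $\alpha_l,\beta_l$ such that
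$$|w_l(z)|=\text{const}\cdot|x|^{s-\alpha_l-\beta_l}|x-1+a|^{\alpha_l}|x+1-b|^{\beta_l}.$$
Put $e_l=\alpha_l-h$ and $e_l'=\beta_l-h-\tau$. Then $V_l:=\log|w_l|-L^{-1}\log|P|$ has the form
$$V_l(x)=\text{const}+e_l\log\Big|\frac{x-1+a}x\Big|+e_l'\log\Big|\frac{x+1-b}x\Big|,$$
and it equals $\log|w_l|$ at the three peaks. In particular,
$$V_l(1)-V_l(-1)=Be_l'-Ae_l.\tag{12}$$
If $x_0>0$, then (11) gives
$$V_l(x_0)-V_l(1)=e_l\log(y_0-1)+O(a)\big(|e_l|+|e_l'|\big).\tag{13}$$
If $x_0<0$, the same holds for $V_l(x_0)-V_l(-1)$, with $e_l'$ in the main term.

**Step 3: the rounding error.** Let $\Delta$ be the largest value of the quantity in Lemma 3 over pairs of peaks. It suffices to prove $\Delta\ge2\mu B-O(1)$, so we may assume $\Delta\le B$.

Let $E$ and $E'$ be the averages over $l$ of $|e_l|$ and $|e_l'|$. By (12), $|BE'-AE|\le B$. Since $B\le A\le2B$, this gives $E+E'\le3\min(E,E')+1$. By (11) and (13),
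$$\tfrac1{20}\min(E,E')\le B+O(a)(E+E').$$
As $a\to0$ when $s\to\infty$, we conclude that $E=O(B)$.

The integers $N_l=\beta_l-\alpha_l$ have average $\tau$, and $e_l'-e_l=N_l-\tau$. Every integer $N$ satisfies $|N-\tau|\ge\tau+(1-2\tau)N$. So the average of $|e_l'-e_l|$ is at least $2\tau(1-\tau)=2\mu$. Using (12) again,
$$\Delta\ge2\mu B-(A-B)E\ge2\mu B-O(AB/h)=2\mu B-O(1).$$
Lemma 3 now gives both bounds. □

## Appendix F: Proof of Theorem 3

*Proof.* Let $x_i=(z_i+z_i^{-1})/2$ and consider the kernels
$$w_\pm=(z_1z_2)^s(x_1+x_2\pm1)^s.$$
Use each in $\lfloor L/2\rfloor$ layers, and use the kernel $1$ in the remaining layer if $L$ is odd. The modulus of the product is a power of $|(x_1+x_2)^2-1|$. It is largest at $z=(1,1)$ and $z'=(-1,-1)$. Normalize the product to have norm one.

Here $\Delta(z,z')=2\tau s\log3$. As in Appendix C, $\gamma\ge3^{\tau s}$ and $G=3^{2\tau s}$. In two variables the ratio $k/(n+1)$ in that proof is squared. So (4) becomes $\|\mathbf H\|\ge G/(2L)$, which holds whether or not $z,z'$ are peaks.

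Irreducible polynomials of degree exactly $k-1$ in each variable form a Zariski open set of kernels. It contains $1+z_1^{k-1}+z_2^{k-1}$, so its real points are dense. Perturb each kernel slightly into this set, renormalize, and let $P$ be the product.

By unique factorization, every element of $\Omega(P)$ is obtained from these kernels by a permutation and a rescaling. Both operations preserve $\gamma$ and $G$. These two quantities are continuous in the kernels, so a small enough perturbation gives the stated bounds. □

## Appendix G: Proof of Theorem 4

*Proof.* Let $r=k-1$ and
$$P=\kappa\,\frac{1+z}2\,(1+z)^{2r}(1-z)^r,$$
where $\kappa>0$ is chosen so that $\|P\|_\infty=1$. The maximum of $|1+z|^2|1-z|$ on $\mathbb T$ is $16/(3\sqrt3)$, so $\kappa\ge(3\sqrt3/16)^r$.

In any realization, $w_2(z^2)$ is an even polynomial of degree $2r$ with all zeros in $\{-1,1\}$. Hence $w_2=t_2(1-z)^r$ and $w_1=t_1(1+z)^r$ with $t_1t_2=\kappa$. These kernels do realize $P$, and
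$$\gamma^2=4^r\kappa\ge(3\sqrt3/4)^r.$$

The Hessian has $\|\frac{1+z}2w_1\|_2^2$ and $\|\frac{1+z}2w_2(z^2)\|_2^2$ among its diagonal entries. Evaluation at $z=1$ shows that the first is at least $\|w_1\|_\infty^2/(k+1)$. The second equals $\|w_2\|_2^2/2\ge\|w_2\|_\infty^2/(2k)$. Their geometric mean is at least $\gamma^2/(2k)$, and it is a lower bound for $\|\mathbf H\|$. □
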